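# OPTIMAL McKEAN INTERPRETATIONS AND CHAOS OF THE WHOLE POPULATION IN FEYNMAN-KAC PARTICLE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Feynman-Kac flow has many McKean interpretations, and each defines an $N$-particle model. We ask how far this choice can improve propagation of chaos. Suppose that the mutations and potentials satisfy $M_n(x,\cdot)\ge\epsilon M_n(y,\cdot)$ and $G_n(x)\le rG_n(y)$, with $r(1-\epsilon)<1$. We construct an interpretation in which $q$ particles have relative entropy $O(q/N^2)$ with respect to independent samples from the flow, uniformly in time and for all $q\le N$. The total variation error is thus $O(\sqrt q/N)$, and the entire population is asymptotically independent. For nondegenerate models, no McKean interpretation has a smaller time-uniform entropy order, and the classical selection rules have total variation error at least of order $q/N$. A two-state example shows that, for $\epsilon\le1/2$, the admissible range of $r-1$ is optimal within a factor 22.

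**Key words.** Interacting particle systems, Feynman-Kac flows, McKean interpretations, increasing propagation of chaos, relative entropy, lower bounds.

**AMS subject classifications.** 60K35, 65C35.

## 1. Introduction

This article studies how nearly independent the particles of a mean field approximation of a Feynman-Kac flow can be. Such approximations are used in filtering and sequential Monte Carlo as substitutes for independent samples.

Del Moral, Doucet and Peters [6] computed the term of order $1/N$ in the law of $q$ particles, for a family of McKean interpretations with an acceptance parameter. For the simple genetic model they bounded this term by $Cq^2$, uniformly in time, under a mixing condition. They also observed that a positive acceptance parameter reduces the local sampling variances. Expansions to all orders were later obtained in [8], and nonasymptotic first order estimates in [4].

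For regular mutations, larger blocks can be handled than the order $q^2/N$ suggests. Following Ben Arous and Zeitouni [3], Del Moral and Miclo [7] obtained entropy estimates of order $q/N$. Karjalainen, Lee, Singh and Vihola [10] proved time-uniform bounds which give chaos for $q=o(N)$. For mean field diffusions, Lacker [11] established the orders $q^2/N^2$ in entropy and $q/N$ in total variation, and showed by a Gaussian example that they cannot be improved in general; see also [1]. None of these bounds tends to zero when $q=N$. Near independence of a whole population is obtained in [12], but by using a number of mutation steps that grows with $N$.

We show that the choice of McKean interpretation alone can overcome the order $q/N$. The first order term of [6] consists of $q$ bias terms and $q(q-1)/2$ correlation terms. There is a value of the acceptance parameter that cancels all the correlation terms. It lies outside the range allowed in [6], where the selection transition ceases to be a Markov kernel. However, its composition with a sufficiently mixing mutation is Markov. The resulting model has total variation error $O(\sqrt q/N)$ for all $q\le N$. We then show that, in a nondegenerate model, no interpretation can remove both the bias and the correlations at two consecutive times. This identifies the optimal order.

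Subsections 1.1 to 1.3 contain the models, the results and some illustrations. Section 2 collects estimates on fluctuations and on symmetrized product measures. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

### 1.1. Description of the models

Let $E_n$, $n\ge0$, be measurable spaces with countably generated $\sigma$-fields. We are given a law $\eta_0$ on $E_0$, Markov kernels $M_{n+1}$ from $E_n$ into $E_{n+1}$, and measurable potentials $G_n$. Throughout, we assume that
$$0<G_n(x)\le r\,G_n(y)\qquad\text{for all }n,x,y.$$
The Feynman-Kac flow is $\eta_{n+1}=\Phi_{n+1}(\eta_n)$, where
$$\Phi_{n+1}(\mu)(f)=\mu(G_nM_{n+1}f)/\mu(G_n).$$
We write $\overline G_n=G_n/\eta_n(G_n)$. The mixing condition of [6, Section 4] is assumed only where stated:

**(M)** $\quad M_{n+1}(x,\cdot)\ge\epsilon\,M_{n+1}(y,\cdot)$ for all $n,x,y$, with $0<\epsilon<1$.

A *McKean interpretation* is a family of Markov kernels $K_{n+1,\mu}$ such that
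$$\mu K_{n+1,\mu}=\Phi_{n+1}(\mu)\tag{1.1}$$
for every probability measure $\mu$ on $E_n$. Its particle model starts from $N$ independent variables $\xi_0^i$ with law $\eta_0$. Given the past, the $\xi_{n+1}^i$ are independent, with laws
$$K_{n+1,\eta_n^N}(\xi_n^i,\cdot),\qquad \eta_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i}.$$
We require only the measurability needed to define this chain. The kernels may be discontinuous in $\mu$, and may depend on $N$. The particles are always exchangeable.

The interpretations of [6, (1.4)], which we call *classical*, are
$$K_{n+1,\mu}(x,\cdot)=\theta_nG_n(x)\,M_{n+1}(x,\cdot)+(1-\theta_nG_n(x))\,\Phi_{n+1}(\mu),\qquad 0\le\theta_n\le1/\|G_n\|.\tag{1.2}$$
Here $\|\cdot\|$ is the uniform norm, and $\theta_n=0$ gives the simple genetic model. We define the *tangent* kernels by taking $\theta_n=1/\mu(G_n)$:
$$K^\star_{n+1,\mu}(x,\cdot)=\frac{G_n(x)}{\mu(G_n)}\,M_{n+1}(x,\cdot)+\Big(1-\frac{G_n(x)}{\mu(G_n)}\Big)\Phi_{n+1}(\mu).\tag{1.3}$$
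They have total mass one and satisfy (1.1), but the second coefficient is negative for particles of above average potential. The name comes from the fact that $\nu\mapsto\nu K^\star_{n+1,\mu}$ is the first order Taylor polynomial of $\Phi_{n+1}$ at $\mu$.

### 1.2. Statement of main results

Let $\mathbb P_n^{(q,N)}$ be the law of $(\xi_n^1,\dots,\xi_n^q)$, and set
$$H_n(q,N)=\mathrm{Ent}\big(\mathbb P_n^{(q,N)}\,\big|\,\eta_n^{\otimes q}\big),\qquad d_n(q,N)=\big\|\mathbb P_n^{(q,N)}-\eta_n^{\otimes q}\big\|_{\rm tv}.$$
We use $\mathrm{Ent}(P|Q)=\int\log(dP/dQ)\,dP$ and $\|P-Q\|_{\rm tv}=\sup_A|P(A)-Q(A)|$.

**Theorem 1.1.** *Assume (M) and $\kappa:=1-r(1-\epsilon)>0$. Then $K^\star$ is a McKean interpretation. There is a constant $C=C(\epsilon,r)$ such that its particle model satisfies, for all $n\ge0$ and $1\le q\le N$,*
$$H_n(q,N)\le C\,\frac q{N^2},\qquad d_n(q,N)\le C\,\frac{\sqrt q}N.\tag{1.4}$$
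*Moreover, let $\bar\eta_p^N$ be the empirical measures of $N$ independent Markov chains with initial law $\eta_0$ and transitions $K^\star_{p+1,\eta_p}$. Then*
$$\mathrm{Ent}\big(\mathrm{Law}(\eta_0^N,\dots,\eta_n^N)\,\big|\,\mathrm{Law}(\bar\eta_0^N,\dots,\bar\eta_n^N)\big)\le C\,n/N.\tag{1.5}$$

With $q=N$, the whole population is within $C/\sqrt N$ of an independent sample. Consequently every statistic of the population, including any degenerate U-statistic, has the same limit laws as under independent sampling.

The lower bounds need no mixing, so they also cover path space models. We use the nondegeneracy condition

**(D$_n$)** $\quad\eta_n(G_n^2\,M_{n+1}f)\ne0$ for some bounded $f$ with $\eta_{n+1}(f)=0$.

It holds whenever $G_n$ is not $\eta_n$-almost surely constant and $M_{n+1}$ is injective on signed measures. Indeed, $M_{n+1}$ then does not annihilate the nonzero measure $(\overline G_n^2-\eta_n(\overline G_n^2)\overline G_n)\eta_n$, which has mass zero.

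**Theorem 1.2.** *Assume (D$_n$) for some $n$. There are $c>0$ and $N_0$, depending only on $n$ and the Feynman-Kac model, such that for every McKean interpretation, all $N\ge N_0$ and all $2\le q\le N$,*
$$\max_{p\in\{n,n+1\}}H_p(q,N)\ge c\,\frac q{N^2},\qquad \max_{p\in\{n,n+1\}}d_p(q,N)\ge c\,\frac{\sqrt q}N\sqrt{\frac{\log(eN/q)}{\log N}}.\tag{1.6}$$

Under the hypotheses of both theorems, it follows that
$$\inf_{K}\ \sup_{n\ge0}H_n(q,N)\asymp q/N^2\qquad(2\le q\le N,\ N\ge N_0),$$
where the infimum is over all McKean interpretations. In total variation, the optimal order is $\sqrt q/N$ for $2\le q\le N^{1-a}$, with any fixed $a>0$. For larger blocks, our two total variation bounds differ by a factor of order at most $\sqrt{\log N}$.

The last theorem shows that one must leave the classical family, and that some restriction on the strength of selection is necessary.

**Theorem 1.3.** *Fix $n$, and assume one of the following.*

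*(a) Condition (D$_n$) holds and the interpretation is classical.*

*(b) The interpretation is arbitrary, and $\eta_n[(\overline G_nM_{n+1}f)^2]>\eta_{n+1}(f^2)$ for some bounded $f$ with $\eta_{n+1}(f)=0$.*

*Then there are $c>0$ and $N_0$, depending only on $n$ and the Feynman-Kac model, such that*
$$\max_{p\in\{n,n+1\}}d_p(q,N)\ge c\,q/N\qquad(2\le q\le N,\ N\ge N_0).\tag{1.7}$$
*If $r-1\ge11\,\epsilon/(1-\epsilon)^2$, there is a two-state model with parameters $(\epsilon,r)$ that satisfies (M) and the inequality in (b) with $n=0$.*

The condition $\kappa>0$ reads $r-1<\epsilon/(1-\epsilon)$, so the two thresholds differ by the factor $11/(1-\epsilon)$. Since $H_0=d_0=0$, the lower bounds with $n=0$ are statements about time 1 alone.

### 1.3. Some illustrations

**Particle filters.** Assume $\kappa>0$. The tangent model can be simulated whenever ratios of mutation densities can be evaluated. Put $w_i=G_n(\xi_n^i)/\eta_n^N(G_n)$. If $w_i\le1$, then (1.3) is an ordinary mixture. If $w_i>1$, draw an index $J$ with probabilities $w_j/N$ and a point $Y$ from $M_{n+1}(\xi_n^i,\cdot)$. Accept $Y$ with probability
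$$1-\Big(1-\frac1{w_i}\Big)\frac{dM_{n+1}(\xi_n^J,\cdot)}{dM_{n+1}(\xi_n^i,\cdot)}(Y)\in[0,1],$$
and otherwise repeat both draws. One trial produces the subprobability $K^\star_{n+1,\eta_n^N}(\xi_n^i,\cdot)/w_i$. A generation therefore needs at most $\sum_i\max(1,w_i)\le2N$ proposals on average.

**Interacting annealing.** Let $\eta_n\propto e^{-\beta_nV}\lambda$ and $G_n=e^{-(\beta_{n+1}-\beta_n)V}$, with $V$ and the increments of $\beta_n$ bounded. Suppose that $M_n$ preserves $\eta_n$ and satisfies (M). Replacing $M_n$ by its $m$-th power leaves the flow unchanged. For bounded $g\ge0$, (M) gives
$$\inf M_ng\ge(1-\epsilon)\inf g+\epsilon\sup M_ng.$$
By induction, $M_n^m$ satisfies (M) with constant $1-(1-\epsilon)^m$. Theorem 1.1 thus applies as soon as $r(1-\epsilon)^m<1$, a requirement that does not involve $N$.

## 2. Preliminary results

### 2.1. Fluctuation estimates

The following estimate is standard; see [5, Chapter 7]. We recall the proof to make clear that it uses no regularity of the interpretation.

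**Lemma 2.1.** *For every McKean interpretation, $\|f\|\le1$ and $m\ge1$,*
$$\mathbb E\big(|\eta_n^N(f)-\eta_n(f)|^m\big)^{1/m}\le C\sqrt{m/N},$$
*where $C$ depends only on $(n,r)$. Under (M), it can be chosen to depend only on $(\epsilon,r)$.*

**Proof.** Let $Q_{p,n}=(G_pM_{p+1})\cdots(G_{n-1}M_n)$, $h_p=Q_{p,n}1$ and $P_{p,n}f=Q_{p,n}f/h_p$. Write $\Phi_{p,n}(\mu)=\mu Q_{p,n}/\mu(h_p)$. Put $\mu_0=\eta_0$ and $\mu_p=\Phi_p(\eta_{p-1}^N)$. Telescoping gives
$$\eta_n^N(f)-\eta_n(f)=\sum_{p=0}^n\frac{(\eta_p^N-\mu_p)(u_p)}{\eta_p^N(h_p)},\qquad u_p=h_p\big(P_{p,n}f-\Phi_{p,n}(\mu_p)(f)\big).$$
By (1.1), given the past, each numerator is an average of $N$ independent centered variables bounded by $2\|u_p\|$. Hoeffding's inequality bounds the $\mathbb L_m$ norm of the $p$-th term by
$$C\sqrt{m/N}\ (\sup h_p/\inf h_p)\ \mathrm{osc}(P_{p,n}f).$$
The ratio is at most $r^{n-p}$ in general, and at most $r/\epsilon$ under (M).

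The kernel $P_{p,n}$ is the product of the Markov kernels $M_k(x,dy)h_k(y)/M_kh_k(x)$, $p<k\le n$. Under (M), each row of such a kernel dominates $\epsilon^2$ times any other row. Hence $\mathrm{osc}(P_{p,n}f)\le2(1-\epsilon^2)^{n-p}$, and the sum over $p$ is bounded uniformly in $n$. ∎

### 2.2. Symmetrized tensor product measures

For a probability measure $P$ and a signed measure $\sigma\ll P$, set
$$\|\sigma\|_P=\Big(\int|d\sigma/dP|^4\,dP\Big)^{1/4}.$$
This is a norm in $\sigma$. The function $(s,p)\mapsto s^4/p^3$ is convex, homogeneous of degree one and decreasing in $p$. This gives three standard properties.

1. For random pairs $(\sigma,P)$, we have $\|\mathbb E\sigma\|_{\mathbb EP}^4\le\mathbb E\|\sigma\|_P^4$.
2. For a Markov kernel $T$, we have $\|\sigma T\|_{PT}\le\|\sigma\|_P$.
3. If $P\ge aP'$ with $0<a\le1$, and $\sigma\ll P'$, then $\|\sigma\|_P\le a^{-1}\|\sigma\|_{P'}$.

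We denote by $[k_1,\dots,k_N]$ the average of $k_1\otimes\cdots\otimes k_N$ over all permutations of the factors. This bracket is symmetric and multilinear.

If each factor of a product measure is perturbed by $\delta$, the product moves by about $\sqrt N\delta$. The next lemma says that, after symmetrization, only the *average* perturbation is multiplied by $\sqrt N$. The proof extracts a common component from the factors before shuffling them. This device is the "blanket" of Balle, Bell, Gascón and Nissim [2]. Related comparisons of symmetrized products with independent samples are due to Roos [14] and to Han and Niles-Weed [9].

**Lemma 2.2.** *Let $\eta,k_1,\dots,k_N$ be probability measures with $\kappa\eta\le k_i\le L\eta$, where $0<\kappa<1$. Let $\Delta_i\ll\eta$ be signed measures of mass zero, with average $\overline\Delta$. Set*
$$P=[k_1,\dots,k_N],\qquad\sigma=\sum_{i=1}^N[k_1,\dots,k_{i-1},\Delta_i,k_{i+1},\dots,k_N].$$
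*Then, with $C=C(\kappa,L)$,*
$$\|\sigma\|_P\le C\Big(\sqrt N\,\|\overline\Delta\|_\eta+\frac1N\sum_{i=1}^N\|\Delta_i\|_\eta\Big).$$

**Proof.** We may assume $N\ge2$. Write $k_{-i}$ and $k_{-ij}$ for the list of factors with the indicated entries removed. We first show that, for measures $a,b\ll\eta$ of mass zero and $i\ne j$,
$$\|[a,k_{-i}]\|_P\le CN^{-1/2}\|a\|_\eta,\qquad\|[a,b,k_{-ij}]\|_P\le CN^{-1}\|a\|_\eta\|b\|_\eta.\tag{2.1}$$

Identify $a$ and $b$ with their densities. With $s$ factors in all, $[a,\eta,\dots,\eta]$ has density $s^{-1}\sum_la(y_l)$ with respect to $\eta^{\otimes s}$. Since $\mathbb E(\sum_la(y_l))^4\le3s^2\|a\|_\eta^4$ under $\eta^{\otimes s}$, its norm is at most $Cs^{-1/2}\|a\|_\eta$.

Similarly, $[a,b,\eta,\dots,\eta]$ has density
$$\frac1{s(s-1)}\sum_{l\ne l'}a(y_l)b(y_{l'})=\frac4{s(s-1)}\,\mathbb E_I\Big(\sum_{l\in I}a(y_l)\sum_{l'\notin I}b(y_{l'})\Big),$$
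where $I$ is a uniform random subset of $\{1,\dots,s\}$. For fixed $I$ the two sums are independent. The norm is therefore at most $C(s-1)^{-1}\|a\|_\eta\|b\|_\eta$.

Consider now the second bound in (2.1). By property 3, we may replace $P$ by $[\eta,\eta,k_{-ij}]$ at the cost of a factor $\kappa^{-2}$. Write $k_l=\kappa\eta+(1-\kappa)\tilde k_l$ for $l\ne i,j$, and expand both measures. They become mixtures in which a binomial number $S$, with parameters $(N-2,\kappa)$, of these factors equal $\eta$.

Appending independent coordinates with laws $\tilde k_l$ and then shuffling is a Markov operation. Properties 1 and 2, and the previous estimate with $s=S+2$, give
$$\|[a,b,k_{-ij}]\|_P^4\le C\,\|a\|_\eta^4\|b\|_\eta^4\ \mathbb E(S+1)^{-4}.$$
The binomial formula gives
$$\mathbb E(S+1)^{-4}\le24\,\mathbb E\prod_{l=1}^4(S+l)^{-1}\le24\,\kappa^{-4}(N-1)^{-4}.$$
This proves the second bound. The first follows in the same way, with $S$ binomial with parameters $(N-1,\kappa)$, $s=S+1$ and $\mathbb E(S+1)^{-2}\le CN^{-2}$.

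Finally, for $j\ne i$,
$$[\Delta_i,k_{-i}]=[\Delta_i,k_{-j}]+[\Delta_i,k_j-k_i,k_{-ij}].$$
Average over $j\in\{1,\dots,N\}$, with no last term when $j=i$, and sum over $i$. This yields
$$\sigma=\sum_j[\overline\Delta,k_{-j}]+\frac1N\sum_{i\ne j}[\Delta_i,k_j-k_i,k_{-ij}].$$
The lemma follows from (2.1) and $\|k_j-k_i\|_\eta\le L$. ∎

### 2.3. Entropy along an interpolation

Relative entropy has no triangle inequality. As a substitute, we use
$$\mathcal J(P|Q)=\big(1+N\,\mathrm{Ent}(P|Q)\big)^{1/4}.$$

**Lemma 2.3.** *Let $Q$ and $P_t=\rho_tQ$, $0\le t\le1$, be probability measures. Suppose that $\rho_t$ is a polynomial in $t$ with bounded coefficients, and that $|\log\rho_t|\le aN$ for some $a\ge1$. Then, with $\dot P_t=dP_t/dt$,*
$$\Big|\frac d{dt}\mathcal J(P_t|Q)\Big|\le C(a)\,\sqrt N\,\|\dot P_t\|_{P_t}.$$

**Proof.** Put $u=\log\rho_t$ and $H=\mathrm{Ent}(P_t|Q)$. Then
$$H=P_t(u-1+e^{-u})\ge e^{-1}P_t(u^2\wedge|u|).$$
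When $N^{-1/2}\le|u|\le aN$, we have $|u|^{4/3}\le(aN)^{1/3}(u^2\wedge|u|)$. Consequently
$$P_t(|u|^{4/3})\le N^{-2/3}+e(aN)^{1/3}H\le CN^{-2/3}(1+NH).$$
Since $dH/dt=\int u\,d\dot P_t$, Hölder's inequality gives
$$|dH/dt|\le CN^{-1/2}(1+NH)^{3/4}\,\|\dot P_t\|_{P_t}.$$
The chain rule finishes the proof. ∎

## 3. Propagation of chaos for the tangent model

This section proves Theorem 1.1. All constants depend only on $(\epsilon,r)$.

### 3.1. Local estimates

Let $L=r/\epsilon$, and note that $\kappa\le\epsilon$. We first check that, for all $p,\mu,x$,
$$\kappa\,\eta_{p+1}\le K^\star_{p+1,\mu}(x,\cdot)\le L\,\eta_{p+1}.\tag{3.1}$$
The measures $M_{p+1}(x,\cdot)$, $\Phi_{p+1}(\mu)$ and $\eta_{p+1}$ are mixtures of rows of $M_{p+1}$. By (M), each dominates $\epsilon$ times any other. Put $w=G_p(x)/\mu(G_p)\le r$. If $w\le1$, then (3.1) is immediate. If $w>1$, then $K^\star_{p+1,\mu}(x,\cdot)\le wM_{p+1}(x,\cdot)\le L\eta_{p+1}$, and
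$$K^\star_{p+1,\mu}(x,\cdot)\ge\Big(w-\frac{w-1}\epsilon\Big)M_{p+1}(x,\cdot)\ge\frac\kappa\epsilon\,M_{p+1}(x,\cdot)\ge\kappa\,\eta_{p+1}.$$
In particular, $K^\star$ is a McKean interpretation.

Write $T_{p+1}=K^\star_{p+1,\eta_p}$ and $T_{p,n}=T_{p+1}\cdots T_n$, with $T_{n,n}=Id$. By (3.1), $T_{p+1}=\kappa\eta_{p+1}+(1-\kappa)\widetilde T$, where $\widetilde T$ is Markov and $\eta_p\widetilde T=\eta_{p+1}$. Property 2 then shows that every $\sigma\ll\eta_p$ of mass zero satisfies
$$\|\sigma T_{p,n}\|_{\eta_n}\le(1-\kappa)^{n-p}\|\sigma\|_{\eta_p}.\tag{3.2}$$

The interaction felt by particle $i$ at time $p$ is the measure of mass zero
$$D_i=K^\star_{p+1,\eta_p^N}(\xi_p^i,\cdot)-T_{p+1}(\xi_p^i,\cdot).$$
Each $D_i$ has order $N^{-1/2}$. The point of the tangent choice is that their average $\overline D$ has order $N^{-1}$.

**Proposition 3.1.** *The random variable*
$$\Theta_p=\sqrt N\,\|\overline D\|_{\eta_{p+1}}+\frac1N\sum_i\|D_i\|_{\eta_{p+1}}$$
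*satisfies $\mathbb E\,\Theta_p^4\le CN^{-2}$.*

**Proof.** Set
$$A(x,\cdot)=\overline G_p(x)\big(M_{p+1}(x,\cdot)-\eta_{p+1}\big),\qquad\alpha=\eta_p^NA,\qquad Z=\eta_p^N(\overline G_p),\qquad z=Z-1.$$
Then $\eta_pA=0$, $T_{p+1}(x,\cdot)=\eta_{p+1}+A(x,\cdot)$ and $\Phi_{p+1}(\eta_p^N)=\eta_{p+1}+\alpha/Z$. Substitution in (1.3) gives
$$D_i=-\frac zZ\,A(\xi_p^i,\cdot)+\Big(1-\frac{\overline G_p(\xi_p^i)}Z\Big)\frac\alpha Z,\qquad\overline D=-\frac{z\,\alpha}Z.$$
We have $Z\ge1/r$, and $A(x,\cdot)$ has a uniformly bounded density $a(x,y)$ with respect to $\eta_{p+1}$. Hence
$$\Theta_p\le C\big(\sqrt N\,|z|\,\|\alpha\|_{\eta_{p+1}}+|z|+\|\alpha\|_{\eta_{p+1}}\big).$$
Since the $\sigma$-fields are countably generated, $a$ can be chosen jointly measurable. Then $\eta_p(a(\cdot,y))=0$ for $\eta_{p+1}$-almost every $y$. Lemma 2.1 gives $\mathbb Ez^8\le CN^{-4}$ and
$$\mathbb E\|\alpha\|_{\eta_{p+1}}^8\le\int\mathbb E\big|\eta_p^N(a(\cdot,y))\big|^8\,\eta_{p+1}(dy)\le CN^{-4}.$$
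The Cauchy-Schwarz inequality completes the proof. ∎

### 3.2. Uniform entropy estimates

**Proof of Theorem 1.1.** Fix $n$. Let $\Pi_p$ be the law at time $n$ of particles that interact up to time $p$ and afterwards move independently with the kernels $T$. By exchangeability,
$$\Pi_p=\mathbb E\,[T_{p,n}(\xi_p^1,\cdot),\dots,T_{p,n}(\xi_p^N,\cdot)],\qquad\Pi_0=\eta_n^{\otimes N},\qquad\Pi_n=\mathbb P_n^{(N,N)}.$$
For $p<n$ and $0\le t\le1$, define
$$k_i^t=\big(T_{p+1}(\xi_p^i,\cdot)+tD_i\big)T_{p+1,n},\qquad P_t=\mathbb E\,[k_1^t,\dots,k_N^t].$$
Then $P_0=\Pi_p$. The conditional independence of the $\xi_{p+1}^i$ gives $P_1=\Pi_{p+1}$.

By (3.1), $\kappa\eta_n\le k_i^t\le L\eta_n$. Apply Lemma 2.2, given $\xi_p$, with $\Delta_i=D_iT_{p+1,n}$. Together with (3.2), property 1 and Proposition 3.1, it gives
$$\|\dot P_t\|_{P_t}\le C(1-\kappa)^{n-p-1}(\mathbb E\,\Theta_p^4)^{1/4}\le C(1-\kappa)^{n-p-1}N^{-1/2}.$$
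The density of $P_t$ with respect to $\eta_n^{\otimes N}$ lies between $\kappa^N$ and $L^N$. Lemma 2.3 therefore yields
$$\mathcal J(\Pi_{p+1}|\eta_n^{\otimes N})-\mathcal J(\Pi_p|\eta_n^{\otimes N})\le C(1-\kappa)^{n-p-1}.$$
Summing over $p$, we obtain $\mathcal J(\Pi_n|\eta_n^{\otimes N})\le1+C/\kappa$. Thus $H_n(N,N)\le C/N$.

Entropy relative to a product measure is superadditive over disjoint blocks, so
$$H_n(q,N)\le H_n(N,N)/\lfloor N/q\rfloor\le Cq/N^2.$$
Pinsker's inequality completes the proof of (1.4).

To prove (1.5), relabel each generation by an independent uniform permutation, in both systems. This leaves the empirical measures unchanged. The relabelled populations are Markov chains with the same initial law. Their transitions from a configuration $\xi_p$ are
$$U_p^1=[K^\star_{p+1,\eta_p^N}(\xi_p^i,\cdot)]_{i\le N}\qquad\text{and}\qquad U_p^0=[T_{p+1}(\xi_p^i,\cdot)]_{i\le N}.$$
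Interpolate linearly in each factor. The densities with respect to $U_p^0$ lie between $(\kappa/L)^N$ and $(L/\kappa)^N$. Lemmas 2.2 and 2.3 give $\mathcal J(U_p^1|U_p^0)\le1+C\sqrt N\,\Theta_p$. By Proposition 3.1, $\mathbb E\,\mathrm{Ent}(U_p^1|U_p^0)\le C/N$. The chain rule for relative entropy and data processing now give (1.5). ∎

## 4. Lower bounds for general McKean models

In this section the interpretation is arbitrary and $N\ge2$. Constants, including those in $O(\cdot)$, may depend on $n$ and on the Feynman-Kac model. They do not depend on $K$, $q$ or $N$.

Let $\mathcal F_n$ be the set of functions with $\|f\|\le1$ and $\eta_n(f)=0$. We measure bias and correlation by
$$B_n=\sup_{f\in\mathcal F_n}|\mathbb Ef(\xi_n^1)|,\qquad\Gamma_n=\sup_{f\in\mathcal F_n}|\mathbb Ef(\xi_n^1)f(\xi_n^2)|.$$
By exchangeability and polarization, $|\mathbb Ef(\xi_n^1)g(\xi_n^2)|\le2\Gamma_n$ for $f,g\in\mathcal F_n$.

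### 4.1. Two consequences of the compatibility condition

**Proposition 4.1.** *For $f\in\mathcal F_{n+1}$ and $v=\overline G_nM_{n+1}f$, we have*
$$|\eta_n(\overline G_nv)|\le CN(B_n+B_{n+1}+\Gamma_n)+CN^{-1/2},\tag{4.1}$$
$$\big|\eta_n(v^2)-\mathbb E\,\eta_n^N[(K_{n+1,\eta_n^N}f)^2]\big|\le CN(\Gamma_n+\Gamma_{n+1})+CN^{-1/2}.\tag{4.2}$$

**Proof.** The functions $v$ and $\overline G_n-1$ are bounded and $\eta_n$-centered. Put $y=\eta_n^N(v)$ and $z=\eta_n^N(\overline G_n-1)$. Separating diagonal and off-diagonal terms, and using Lemma 2.1 for the former, we find
$$\mathbb E(yz)=\frac{\eta_n(\overline G_nv)}N+O(\Gamma_n+N^{-3/2}),\qquad\mathbb E(y^2)=\frac{\eta_n(v^2)}N+O(\Gamma_n+N^{-3/2}).$$
By (1.1), $\eta_n^NK_{n+1,\eta_n^N}f=y/(1+z)$, where $1+z\ge1/r$. Third moments of $(y,z)$ are $O(N^{-3/2})$ by Lemma 2.1. Therefore
$$\mathbb Ef(\xi_{n+1}^1)=\mathbb Ey-\mathbb E(yz)+O(N^{-3/2}).$$
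Since $|\mathbb Ey|\le CB_n$, this proves (4.1).

Conditional independence and exchangeability give
$$(N-1)\,\mathbb Ef(\xi_{n+1}^1)f(\xi_{n+1}^2)=N\,\mathbb E\frac{y^2}{(1+z)^2}-\mathbb E\,\eta_n^N[(K_{n+1,\eta_n^N}f)^2].$$
The first term on the right is $N\mathbb E(y^2)+O(N^{-1/2})$, which proves (4.2). ∎

### 4.2. Detecting bias and correlation in a block

We use Bonami's inequality [13, Chapter 9]. It states that a polynomial $g$ of degree at most $k$ in independent uniform signs satisfies $\|g\|_4\le3^{k/2}\|g\|_2$. By Hölder's inequality, this implies $\|g\|_2\le3^k\|g\|_1$.

**Proposition 4.2.** *Let $2\le q\le N$. If $H_n(q,N)\le1$, then*
$$B_n+\Gamma_n\le C\sqrt{H_n(q,N)/q}.\tag{4.3}$$
*There is also a constant $C_0$ with the following property. If $\tau:=C_0q/N\le1/2$, then for every integer $k\ge2$,*
$$B_n\le C\sqrt{k/q}\ \delta,\qquad\Gamma_n\le C\,(k/q)\,\delta,\qquad\text{where }\delta=2d_n(q,N)+\tau^{k/2}.\tag{4.4}$$
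*The constants do not depend on $k$.*

**Proof.** Fix $f\in\mathcal F_n$ and set $m_j=\mathbb E\prod_{i\le j}f(\xi_n^i)$. Given $\xi_n$, draw independent signs $Y_1,\dots,Y_q$ with means $f(\xi_n^i)$. This randomization sends $\eta_n^{\otimes q}$ to the uniform law on $\{-1,1\}^q$. Norms and inner products below refer to that law.

The density of $Y$ is $1+\rho$, where
$$\rho(y)=\sum_{I\ne\emptyset}m_{|I|}\prod_{i\in I}y_i.$$
By data processing, $\|\rho\|_1\le2d_n(q,N)$, and the law of $Y$ has relative entropy at most $H=H_n(q,N)$. With $W=q^{-1/2}\sum_iy_i$, we have
$$\langle\rho,W\rangle=\sqrt q\,m_1,\qquad\langle\rho,W^2\rangle=(q-1)\,m_2.\tag{4.5}$$

Under the uniform law, $|W|>t$ has probability at most $2e^{-t^2/2}$. Hence, for $F=W$ or $F=W^2-1$, the logarithmic moment generating function of $F$ is at most $C\lambda^2$ for $|\lambda|\le1/4$. The variational formula for entropy gives $\lambda\langle\rho,F\rangle\le H+C\lambda^2$. If $H>0$, take $\lambda=\pm\sqrt H/4$ and use (4.5) to obtain (4.3). The case $H=0$ is trivial.

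For (4.4), we first prove that
$$|m_j|\le(Cj/N)^{j/2}\qquad(1\le j\le N).\tag{4.6}$$
Let $s_j$ be the coefficient of $\zeta^j$ in $\prod_{i\le N}(1+\zeta f(\xi_n^i))$, so that $\mathbb Es_j=\binom Njm_j$. For real $|a|\le1$, we have $|1+\zeta a|\le\exp(a\,\mathrm{Re}\,\zeta+|\zeta|^2/2)$. Cauchy's estimate on the circle $|\zeta|=\sqrt{j/N}$ gives
$$|s_j|\le(N/j)^{j/2}\exp\big(\sqrt{jN}\,|\eta_n^N(f)|+j/2\big).$$
By Lemma 2.1, $\sqrt N\eta_n^N(f)$ is sub-Gaussian, so the exponential has expectation at most $C^j$. Since $\binom Nj\ge(N/j)^j$, (4.6) follows.

The part of $\rho$ of degree $j$ thus has squared norm $\binom qjm_j^2\le(C_0q/N)^j=\tau^j$. Let $g$ be the part of $\rho$ of degree at most $k$. Then
$$\|\rho-g\|_2^2\le\sum_{j>k}\tau^j\le\tau^k,\qquad\text{so that}\qquad\|g\|_1\le\delta,\quad\|g\|_2\le3^k\delta.$$
For $l=1,2$, we have $\langle\rho,W^l\rangle=\langle g,W^l\rangle$. Split this integral according to whether $|W|\le3\sqrt k$. Hölder's inequality gives
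$$|\langle g,W^l\rangle|\le(3\sqrt k)^l\,\delta+3^k\delta\,\|W^l\|_4\,(2e^{-9k/2})^{1/4}\le Ck^{l/2}\delta,$$
because $3<e^{9/8}$. Together with (4.5), this proves (4.4). ∎

### 4.3. Proofs of the lower bounds

Write $d(q)=\max_{p\in\{n,n+1\}}d_p(q,N)$, which is nondecreasing in $q$. We choose the constants of Proposition 4.2 to be valid at both times.

**Proof of Theorem 1.2.** By (D$_n$) and (4.1), for all large $N$,
$$B_n+B_{n+1}+\Gamma_n\ge c/N.\tag{4.7}$$
If either entropy exceeds 1, the first bound in (1.6) is trivial. Otherwise it follows from (4.3) and (4.7).

For the second bound, put $\ell=\log N/\log(eN/q)\ge1/2$ and $k=\lceil8\ell\rceil\le10\ell$. Choose $c_0>0$ so small that $q\le c_0N$ implies $\tau\le\min(1/2,\sqrt{q/(eN)})$. For such $q$ we have $\tau^{k/2}\le N^{-2}$, and there are two cases.

- If $k\le q$, then (4.4) and (4.7) give $c/N\le C\sqrt{k/q}\,(d(q)+N^{-2})$.
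- If $k>q$, then (4.7) and the obvious bounds $B_p,\Gamma_p\le2d_p(q,N)$ give $d(q)\ge c/N$.

In both cases $d(q)\ge cN^{-1}\sqrt{q/\ell}$ for large $N$, as required.

For $q>c_0N$, use $d(q)\ge d(\lfloor c_0N\rfloor)\ge c/\sqrt{N\log N}$ and $q\log(eN/q)\le N$. ∎

**Proof of Theorem 1.3.** Take $f$ from (D$_n$) in case (a), and from the hypothesis in case (b). Rescale it so that $f\in\mathcal F_{n+1}$, and set
$$v=\overline G_nM_{n+1}f,\qquad V=\mathbb E\,\eta_n^N[(K_{n+1,\eta_n^N}f)^2].$$

In case (a), $\eta_n((\overline G_n-1)v)\ne0$. Hence $\eta_n(v^2)>0$ and $s:=\eta_n(G_n)/\|G_n\|<1$. Formula (1.2) gives
$$|K_{n+1,\eta_n^N}f|\le s|v|+|\Phi_{n+1}(\eta_n^N)(f)|.$$
By Lemma 2.1, $V\le s^2\eta_n(v^2)+O(N^{-1/2})$.

In case (b), Jensen's inequality, (1.1) and Lemma 2.1 give
$$V\le\mathbb E\,\eta_{n+1}^N(f^2)=\eta_{n+1}(f^2)+O(N^{-1/2}).$$

In either case, (4.2) yields $\Gamma_n+\Gamma_{n+1}\ge c/N$ for large $N$. When $\tau\le1/2$, (4.4) with $k=4$ then gives
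$$d(q)\ge c\,q/N-C(q/N)^2.$$
This proves (1.7) for $q\le c_1N$, with $c_1$ small enough. Monotonicity extends it to all $q\le N$.

It remains to give the example. On $\{0,1\}$, take
$$G(0)=1,\quad G(1)=r,\quad M(x,x)=\frac1{1+\epsilon},\quad M(x,1-x)=\frac\epsilon{1+\epsilon},\quad\eta_0(\{1\})=\frac1{1+3r}.$$
Condition (M) holds. After selection, state 1 has mass $1/4$, so $\eta_1(\{1\})=(1+3\epsilon)/(4+4\epsilon)$. Let $f=1_{\{1\}}-\eta_1(\{1\})$ and $\lambda=(1-\epsilon)/(1+\epsilon)$. Then $Mf=\lambda(1_{\{1\}}-1/4)$, and direct computation gives
$$\eta_0[(\overline G_0Mf)^2]=\frac{3\lambda^2}{16}\Big(1+\frac{(9r-1)(r-1)}{16r}\Big),\qquad\eta_1(f^2)=\frac{3\lambda^2}{16}\Big(1+\frac{16\epsilon}{3(1-\epsilon)^2}\Big).$$
Since $(9r-1)/(16r)\ge1/2$ and $11/2>16/3$, the first quantity exceeds the second whenever $r-1\ge11\epsilon/(1-\epsilon)^2$. ∎

## REFERENCES

[1] M. Arnese and D. Lacker, Sharp propagation of chaos for mean field Langevin dynamics, control, and games, arXiv:2603.10988, 2026.

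[2] B. Balle, J. Bell, A. Gascón and K. Nissim, The privacy blanket of the shuffle model, *Advances in Cryptology, CRYPTO 2019*, Springer, 2019.

[3] G. Ben Arous and O. Zeitouni, Increasing propagation of chaos for mean field models, *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 35, pp. 85–102, 1999.

[4] H. P. Chan, P. Del Moral and A. Jasra, A sharp first order analysis of Feynman-Kac particle models, arXiv:1411.3800, 2014.

[5] P. Del Moral, *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*, Springer, New York, 2004.

[6] P. Del Moral, A. Doucet and G. W. Peters, Asymptotic and increasing propagation of chaos expansions for genealogical particle models, preprint. Published as: Sharp propagation of chaos estimates for Feynman-Kac particle models, *Theory Probab. Appl.*, vol. 51, no. 3, pp. 459–485, 2007. Numbering refers to the preprint.

[7] P. Del Moral and L. Miclo, Genealogies and increasing propagation of chaos for Feynman-Kac and genetic models, *Ann. Appl. Probab.*, vol. 11, no. 4, pp. 1166–1198, 2001.

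[8] P. Del Moral, F. Patras and S. Rubenthaler, Tree based functional expansions for Feynman-Kac particle models, *Ann. Appl. Probab.*, vol. 19, no. 2, pp. 778–825, 2009.

[9] Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341, 2024.

[10] J. Karjalainen, A. Lee, S. S. Singh and M. Vihola, On the forgetting of particle filters, arXiv:2309.08517, 2023.

[11] D. Lacker, Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions, *Probab. Math. Phys.*, vol. 4, pp. 377–432, 2023.

[12] J. Marion, J. Mathews and S. C. Schmidler, Finite sample complexity of sequential Monte Carlo estimators, arXiv:1803.09365, 2018.

[13] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[14] B. Roos, Closeness of convolutions of probability measures, *Bernoulli*, vol. 16, pp. 23–50, 2010.
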